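# Optimal Padé pole tests in spherical stable noise for records of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex exponential in spherical noise, for instance α-stable noise, can be detected from the Padé poles of independent records. An optimal test of this kind was known for records of length two. Optimal pole tests are derived here for every even length $n$, using the exact law of the poles. The main result is that the poles keep a fraction, bounded below independently of $n$, of the Fisher information on the energy of an undamped or lightly damped exponential. The asymptotic efficiency relative to the known test on the same data is at least $n/2000$ for known frequency, and at least of order $n/\log n$ for unknown frequency. For weak signals with unknown phases, no test on the original data can reduce the number of records by more than a constant factor.

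*Keywords:* random Hankel matrices; Padé approximants; local asymptotic normality; signal detection

## Introduction

Suppose that $m$ independent records of $n=2p$ complex observations are available, and that one has to decide whether they contain a weak oscillation $c\xi^k$. The noise is spherical, and its radial law may have very heavy tails. The poles of the $[p-1,p]$ Padé approximant to the $Z$-transform of a record are attractive here, because their null distribution does not involve the radial law [3,4]. However, they are only half of the parameters of the approximant, and the amplitudes sit in the discarded half. It is not clear how much evidence of a weak signal they retain when $n$ is large.

The closest result is due to Barone [4], who treats $n=2$. For small signal-to-noise ratio and $|\xi|\to1$, he approximates the density of the single pole by a translate of $\pi^{-1}(1+|z|^2)^{-2}$. The theory of Hallin and Paindaveine [8] then gives a test $\mathcal P$ which is locally asymptotically maximin for this translation family. Its asymptotic relative efficiency (ARE) with respect to the van der Waerden test is about $1.44$.

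For larger $n$, integral representations of the pole density are given in [2,3], and clustering of zeros and poles of non-diagonal approximants is proved in [7]. Detection from the poles of long records has been explored numerically [6,11]. We know of no efficiency bound for such procedures. For the original data, the benchmark is the scale-invariant matched filter [10].

We obtain optimal pole tests for every even $n$. The information in the poles, normalized so that a whole Gaussian record has information one, is proved to be at least $1/3000$ for all $n$ when $|\xi|=1$. It also stays bounded below when $|\xi|=1+O(1/n)$. By contrast, the $n/2$ two-point poles of the same record, to which $\mathcal P$ applies, have information $2/(3n)$. The gain over $\mathcal P$ therefore grows linearly in $n$, and only a factor $\log n$ is lost when the frequency is unknown.

The key estimate says that the values of the Padé denominator at points $O(1/n)$ apart near the unit circle have a ratio which is tight, uniformly in the degree. Its proof averages over a rank-one perturbation, an idea familiar from random Schrödinger operators [1]. The statistical tools are classical: Le Cam's theory [14], exponentially averaged scores [5], and the second moment method for lower bounds [9].

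Section 1 computes the score of the poles and shows that it is universal. Section 2 bounds its variance from below. Section 3 treats unknown frequency and compares the tests.

## 1 Universality of the pole score

Let $v(z)=(1,z,\dots,z^{n-1})^T$ and $s(z)=v(z)/\|v(z)\|$. A record has the form
$$a=c\,v(\xi)+\sqrt A\,g ,\qquad \xi\ne0,$$
where $g$ has density $\pi^{-n}e^{-\|g\|^2}$ and $A>0$ is independent of $g$. By Schoenberg's theorem [13], every infinite sequence with spherical finite-dimensional laws is such a Gaussian scale mixture.

The law of $A$ is fixed. We put $\kappa_k=EA^{-k}$ and assume $\kappa_2<\infty$. This covers all spherical α-stable noises: in suitable units $Ee^{-uA}=e^{-u^{\alpha/2}}$, and $\kappa_k=\Gamma(1+2k/\alpha)/k!$.

The $m$ records are independent and share $\xi$ and $|c|$. The phase of $c$ may change between records. We test $H_0:\theta=0$ against $\theta>0$, where $\theta=|c|^2\|v(\xi)\|^2$.

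The Padé poles are the zeros of
$$Q(z)=\det(zU_0-U_1),\qquad U_0=(a_{i+k})_{i,k=0}^{p-1},\quad U_1=(a_{i+k+1})_{i,k=0}^{p-1}.$$
Let $L_a$ be the linear functional on polynomials of degree less than $n$ given by $L_a(x^k)=a_k$.

**Lemma 1.**

(a) *$L_a(Qr)=0$ for every polynomial $r$ of degree less than $p$.*

(b) *If $a$ is replaced by $a+\lambda v(w)$, then $Q$ is affine in $\lambda$, and $Q(w)$ does not depend on $\lambda$.*

(c) *For fixed $z$, almost surely $Q(z)\neq0$. Almost surely $Q$ has $p$ distinct zeros $\zeta_j$, and $a=\sum_j y_jv(\zeta_j)$ for unique coefficients $y_j$.*

*Proof.* Column operations show that $Q(z)$ is the determinant with rows $(a_i,\dots,a_{i+p})$, $0\le i<p$, and last row $(1,z,\dots,z^p)$. Thus $L_a(x^iQ)$ is a determinant with two equal rows, which gives (a).

In (b) the pencil changes by $\lambda(z-w)uu^T$, where $u=(1,\dots,w^{p-1})^T$. This matrix has rank at most one and vanishes at $z=w$.

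If $a=\sum y_jv(\zeta_j)$, the Vandermonde factorization of the pencil gives $Q(z)=\prod_{i<j}(\zeta_i-\zeta_j)^2\prod_jy_j(z-\zeta_j)$. Hence $Q(z)$, the leading coefficient and the discriminant are nonzero polynomials in $a$. The representation in (c) follows by solving the recurrence (a). □

For $|\eta|=1$, the map $a_k\mapsto\eta^ka_k$ preserves the noise law, replaces $\xi$ by $\eta\xi$, and replaces $|Q(z)|$ by $|Q(z/\eta)|$. We refer to this as rotation invariance.

Write $s=s(\xi)$, $t=s^Ha$ and $b=a-ts$. Let $E_\tau$ and $\Pr_\tau$ refer to
$$a=g+\sqrt\tau\, e^{i\varphi}s$$
with an independent uniform phase $\varphi$. The norm $\|\cdot\|_2$ refers to $E_0$. The variables $b$, $\arg t$ and $|t|$ are independent, and only the law of $|t|$ depends on $\tau$. Averaging the Gaussian likelihood ratio over $\varphi$ gives
$$\Lambda_\tau=\frac{d\Pr_\tau}{d\Pr_0}=e^{-\tau}\sum_{k\ge0}\frac{\tau^k|t|^{2k}}{k!^2}.\tag{1}$$
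Thus $|t|^2$ has a gamma law with shape $1+\nu$, where $\nu$ is Poisson with mean $\tau$. Moreover $E_0\Lambda_\tau^2$ is the mean of $e^{2\tau\cos\varphi}$, and $E_0[\Lambda_\tau(|t|^2-1)]=\tau$. Therefore
$$E_0\Lambda_\tau^2=\sum_{k\ge0}\frac{\tau^{2k}}{k!^2}\le e^{\tau^2},\qquad 
\|\Lambda_\tau-1-\tau(|t|^2-1)\|_2\le\tau^2\quad\text{if }\tau\le1.\tag{2}$$

Call a statistic $T$ *invariant* if $T(\lambda a)=T(a)$ for all complex $\lambda\ne0$. The set of poles is invariant. Given $A$, an invariant statistic has its $\Pr_{\theta/A}$ law. Define
$$S=E_0[\,|t|^2-1\mid T\,],\qquad I=E_0S^2,\qquad Z_m=m^{-1/2}\sum_{i=1}^mS(a^{(i)}).$$
These do not involve the law of $A$. Let $\Phi$ be the standard normal distribution function, fix $0<\beta<1/2$, and put $z_\beta=\Phi^{-1}(1-\beta)$.

**Theorem 1.** *Let $\theta=h/(\kappa_1\sqrt m)$ with $h>0$ fixed. Let $n$, $\xi$ and the invariant statistic $T$ depend arbitrarily on $m$. Under $H_0$, the log-likelihood ratio of the $m$ values of $T$ is*
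$$hZ_m-\tfrac12h^2I+o_P(1).$$
*If $I$ stays bounded away from zero, the test rejecting when $Z_m>z_\beta\sqrt I$ has level $\beta+o(1)$ and power $\Phi(h\sqrt I-z_\beta)+o(1)$. It is asymptotically most powerful among tests of asymptotic level $\beta$ based on $T$.*

*Proof.* In each record, replace $\tau=\theta/A$ by zero when $\tau>1$. The law of the sample changes in total variation by at most
$$m\Pr(A<\theta)\le m\theta^2E[A^{-2};A<\theta]\to0 .$$
Its likelihood ratio therefore changes by $o(1)$ in $L^1$, so it suffices to treat the modified law.

By (2) and $E[\tau;\tau>1]\le\kappa_2\theta^2$, the modified likelihood ratio of one value of $T$ is $1+X$, where
$$X=hS/\sqrt m+r,\qquad E_0r=0,\qquad \|r\|_2\le2\kappa_2\theta^2=O(1/m).$$
Also $E_0S^4\le E_0(|t|^2-1)^4=9$. It follows that
$$\sum X_i=hZ_m+o_P(1),\qquad \sum X_i^2=h^2I+o_P(1),\qquad \max|X_i|=o_P(1).$$
Expanding $\sum\log(1+X_i)$ gives the first claim. The others follow from Lyapunov's theorem, Le Cam's third lemma and the Neyman–Pearson lemma, along subsequences on which $I$ converges. □

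**Remark 1.** The Fisher information of $T$ at $\theta=0$ is thus $\kappa_1^2I$. By (2), a whole record with $A=1$ and uniform phase has information one. Since $T$ is a function of $a/\|a\|$, we always have $I\le\operatorname{Var}_0(n|t|^2/\|a\|^2)=(n-1)/(n+1)$.

When $T$ is the set of poles we write $S_\xi$, $I_n(\xi)$ and $Z_m(\xi)$. This score has a closed form in terms of permanents.

**Theorem 2.** *Let $V=[v(\zeta_1),\dots,v(\zeta_p)]$, $G=(V^HV)^{-1}$ and $u=GV^Hs$. Then*
$$S_\xi=\frac1{\operatorname{per}G}\operatorname{per}\begin{pmatrix}G&u\\u^H&s^HVu\end{pmatrix}-1 .$$

*Proof.* The complex Jacobian of $(y,\zeta)\mapsto Vy$ is $\pm\prod_jy_j\prod_{i<j}(\zeta_i-\zeta_j)^4$, by the confluent Vandermonde formula (see [2]). Given the poles, $y$ therefore has density proportional to $\prod_j|y_j|^2e^{-y^HG^{-1}y}$. For a centered circular Gaussian vector $w$, the mean of $\prod|w_j|^2$ is the permanent of its covariance matrix [12]. Apply this to $y$ and to $(y,s^HVy)$, with $y$ Gaussian of covariance $G$, and take the quotient. □

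**Remark 2.** For $n=2$, with pole $z$, this reads
$$S_\xi=\frac{|1+\bar z\xi|^2-|z-\xi|^2}{(1+|z|^2)(1+|\xi|^2)},$$
in agreement with the expansion in [4]. For $|\xi|=1$ it becomes $2\Re(\bar z\xi)/(1+|z|^2)$, a multiple of the location score underlying $\mathcal P$.

## 2 Information carried by the poles

Fix $B\ge0$ and assume $n\,|\log|\xi||\le B$. In this section the positive constants $C$ and $\delta$ depend only on $B$ and may change from line to line.

Let $J$ be the set of the $n$ odd integers $j$ with $|j|<n$. Put
$$\omega_j=\frac{\xi}{|\xi|}e^{i\pi j/n},\qquad q_j=\frac{Q(\omega_j)}{Q(\xi)},\qquad Y=Y(\xi)=1+\sum_{j\in J}\frac{|q_j|^2}{|j|^3}.$$
The statistic $Y$ is a function of the poles.

By rotation invariance we take $\xi>0$ in the proofs. The $\omega_j$ are then the roots of $x^n=-1$, and $C^{-1}|j|\le n|\xi-\omega_j|\le C|j|$. Let $D_k(x)=k^{-1}\sum_{l=0}^{k-1}x^l$. Summing the geometric series gives
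$$\big|D_k\big((\xi/\omega_j)^{\pm1}\big)\big|\le\frac C{|j|}\quad(n/6\le k\le n),\qquad d_j:=\xi\,|D_n(\xi/\omega_j)|\ge\frac1{C|j|}.\tag{3}$$

The vectors $s(\omega_j)$ form an orthonormal basis. With $t_j=s(\omega_j)^Ha$, every polynomial $f$ of degree less than $n$ satisfies
$$L_a(f)=n^{-1/2}\sum_jt_jf(\omega_j),\qquad f(x)=\sum_jD_n(x/\omega_j)f(\omega_j).\tag{4}$$
Under $\Pr_0$ the $t_j$ are independent standard complex Gaussian variables.

**Lemma 2.** *For all $\lambda>0$, $\Pr_0(Y>\lambda)\le C/\lambda$. If $|\xi|=1$, then also $\Pr_0(|q_j|^2>\lambda)\le72|j|/\lambda$.*

*Proof.* Let $P$ be the polynomial of degree at most $n$ with
$$P(0)=0,\qquad P(\omega_j)=t_jQ(\omega_j)\quad(j\in J).$$
By Lemma 1(a) and (4), $\sum_jP(\omega_j)\omega_j^k=0$ for $0\le k<p$. This sum is $-n$ times the coefficient of $x^{n-k}$ in $P$. Hence $\deg P\le p$.

Put $R=P(\xi)/Q(\xi)$. Applying the second formula in (4) to $P(x)D_p(x/\xi)$ gives
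$$R=\sum_j\phi_jt_jq_j,\qquad \phi_j=D_n(\xi/\omega_j)D_p(\omega_j/\xi).\tag{5}$$
By (3),
$$K:=\sum_j|\phi_j|d_j^{-1/2}\le C\sum_j|j|^{-3/2}\le C.$$

Now let $\partial_j=\partial/\partial t_j$. The polynomial $Q\,\partial_jP-P\,\partial_jQ$ has degree at most $n$. It vanishes at $0$ and at every $\omega_k$ with $k\ne j$, and its value at $\omega_j$ is $Q(\omega_j)^2$. It therefore equals $Q(\omega_j)^2(x/\omega_j)D_n(x/\omega_j)$. Evaluation at $\xi$ gives
$$|\partial_jR|=d_j|q_j|^2.\tag{6}$$

By Lemma 1(b), $Q$ is affine in $t_j$ and $Q(\omega_j)$ does not depend on $t_j$. So all the values defining $P$ are affine in $t_j$, and so is $P$. With the other coordinates fixed, $R$ is thus a constant or a Möbius function of $t_j$.

Let $w\ge0$ be measurable. A Möbius function is injective, so the area formula gives $\int w(R)|\partial_jR|^2\,d^2t_j\le\int_{\mathbb C}w$. Using (6) and $(1+|t_j|^4)e^{-|t_j|^2}\le1$, we obtain
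$$E_0\big[(1+|t_j|^4)|q_j|^4w(R)\big]\le\frac1{\pi d_j^2}\int_{\mathbb C}w.\tag{7}$$
Minkowski's inequality for the measure $w(R)\,d\Pr_0$, applied to (5), now yields
$$E_0[|R|^4w(R)]\le\frac{K^4}\pi\int_{\mathbb C}w.$$
Take $w(z)=|z|^{-4}1_{\{|z|>r\}}$ here, and take $w(z)=1_{\{|z|\le r\}}$ in (7). This gives
$$\Pr\nolimits_0(|R|>r)\le K^4/r^2,\qquad E_0[|q_j|^4;|R|\le r]\le r^2/d_j^2.\tag{8}$$

By (3) and (8),
$$\|(Y-1)1_{\{|R|\le r\}}\|_2\le r\sum_j|j|^{-3}d_j^{-1}\le Cr.$$
Hence $\Pr_0(Y-1>\lambda)\le C/r^2+Cr^2/\lambda^2$. The choice $r^2=\lambda$ proves the first claim.

In the same way, (8) with $r^2=K^2d_j\lambda$ gives $\Pr_0(|q_j|^2>\lambda)\le2K^2/(d_j\lambda)$. For $\xi=1$ we have
$$d_j=\frac1{n\sin(\pi|j|/2n)}\in\Big[\frac2{\pi|j|},\frac1{|j|}\Big],\qquad|\phi_j|=\sqrt2\,d_j^2 .$$
So $K\le2\sqrt2\,(1+3^{-3/2}+5^{-3/2}+\cdots)<4.78$, and $2K^2/d_j\le\pi K^2|j|<72|j|$. □

The next lemma shows that a large component of the record along the signal forces $Y$ to be large.

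**Lemma 3.** *There is a function $N=N(b)\ge1$ with $E_0N\le C$ such that $|t|^2\le NY$ whenever $Q(\xi)\ne0$.*

*Proof.* Let $k=\lceil p/3\rceil$ and $r(x)=D_k(x/\xi)^3$. Then $\deg r<p$ and $r(\xi)=1$. By (3), $|r(\omega_j)|\le C|j|^{-3}$. Put $b_j=s(\omega_j)^Hb$, so that $E_0|b_j|^2\le1$. Lemma 1(a) and (4) give
$$0=L_a(Qr)=\frac{t\,Q(\xi)}{\|v(\xi)\|}+n^{-1/2}\sum_jb_jQ(\omega_j)r(\omega_j).$$
Since $\|v(\xi)\|\le e^B\sqrt n$, we get $|t|\le C\sum|j|^{-3}|b_j||q_j|$. By the Cauchy–Schwarz inequality we may take $N=1+C\sum|j|^{-3}|b_j|^2$. □

**Lemma 4.** *For all $\tau\ge0$,*
$$E_0[(|t|^2-1)\log Y]\ge\delta,\qquad E_\tau\log Y-E_0\log Y\ge\delta(1-e^{-\tau}).$$

*Proof.* By Lemma 1(b), $Q(\xi)$ depends only on $b$, and for fixed $b$ each $q_j$ is affine in $t$. So $\log Y$ is a nonnegative subharmonic function of $t$, and its circular means increase with the radius. Therefore
$$\psi(x)=E_0[\log Y\mid |t|^2=x]$$
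is nonnegative and nondecreasing.

Lemma 2 gives $\psi(1)\le eE_0\log Y\le C$. Lemma 3 and Jensen's inequality give $\psi(x)\ge\log x-C$. Hence $\psi(x_0)\ge\psi(1)+1$ for some $x_0>1$ depending only on $B$. Then
$$E_0[(|t|^2-1)\log Y]=\int_0^\infty(\psi(x)-\psi(1))(x-1)e^{-x}dx\ge x_0e^{-x_0},$$
because the integrand is nonnegative everywhere.

The left side is also the increase in the mean of $\psi$ when the shape of a gamma law passes from 1 to 2. Larger shapes give at least the same increase. By (1), the shape under $\Pr_\tau$ is at least 2 with probability $1-e^{-\tau}$. □

We can now prove the main result.

**Theorem 3.** *For every even $n$ the following hold.*

(i) *If $n\,|\log|\xi||\le B$, then $I_n(\xi)\ge\delta_B$, where $\delta_B>0$ depends only on $B$.*

(ii) *On $|\xi|=1$ the information has a constant value $I_n$, and*
$$\frac1{3000}\le I_n\le\frac{n-1}{n+1}.$$

*Consequently, under the condition in (i) and however $n$ varies with $m$, the test $Z_m(\xi)>z_\beta\sqrt{I_n(\xi)}$ is asymptotically most powerful among pole tests, simultaneously for all $h$ and all admissible laws of $A$. Its power is at least $\Phi(h\sqrt{\delta_B}-z_\beta)+o(1)$.*

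*Proof.* Since $Y$ is a function of the poles, Lemmas 4 and 2 give
$$\delta\le E_0[S_\xi\log Y]\le\sqrt{I_n(\xi)}\,\|\log Y\|_2\le C\sqrt{I_n(\xi)}.$$
This proves (i), and the last assertion follows from Theorem 1. In (ii), constancy comes from rotation invariance and the upper bound from Remark 1.

For the explicit lower bound, define for $k\in\mathbb Z$
$$\eta_k=e^{i\pi k/n},\qquad X_k=\log|Q(\eta_k)|^2,\qquad e_k=|s(\eta_k)^Ha|^2-1 .$$
The $X_k$ are square integrable, being log-moduli of nonzero polynomials in Gaussian variables. By rotation invariance, $E_0X_le_k=\gamma_{k-l}$ for a sequence $\gamma$ of period $2n$. Lemma 1(b) shows that $X_0$ and $e_0$ are independent, so $\gamma_0=0$.

Within one period, the $e_k$ of a given parity are orthonormal and sum to $\|a\|^2-n$. By homogeneity, $X_0$ is $p\log\|a\|^2$ plus a function of $a/\|a\|$. Since $\|a\|^2$ is gamma with shape $n$ and independent of $a/\|a\|$,
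$$E_0[(\|a\|^2-n)X_0]=p\,E_0[(\|a\|^2-n)\log\|a\|^2]=p.$$
Thus the mean of $\gamma$ over a period is exactly $1/2$. We show that this mean is nearly attained on a window whose length does not depend on $n$.

For odd $k$, Lemma 2, periodicity and rotation invariance give $\Pr_0(|X_k-X_0|>u)\le144|k|e^{-u}$. So $|X_k-X_0|$ is stochastically dominated by $\log(144|k|)$ plus a standard exponential variable. Using the triangle inequality for even $k$, we get
$$\|X_k-X_0\|_2\le\begin{cases}\log|k|+6.4,&k\text{ odd},\\ \log|k|+12.8,&k\neq0\text{ even}.\end{cases}\tag{9}$$

Let $l>0$ be odd. Bessel's inequality, applied to $X_{\mp l}-X_0$ in each parity class, gives
$$\sum_{k\bmod 2n}(\gamma_{k\pm l}-\gamma_k)^2\le2(\log l+6.4)^2.$$
The differences $\gamma_{k\pm l}-\gamma_k$ sum to zero over complete periods. Their sum over any $l$ consecutive indices therefore has modulus at most $\sqrt{2l}\,(\log l+6.4)$.

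Let $\mu_i$ be the mean of $\gamma_k$ over the $3^i$ integers with $|k|<3^i/2$. With $l=3^i$,
$$|\mu_{i+1}-\mu_i|=\frac1{3l}\Big|\sum_{|k|<l/2}(\gamma_{k+l}+\gamma_{k-l}-2\gamma_k)\Big|\le3^{-i/2}(1.1\,i+6.4).$$
By periodicity $\mu_i\to1/2$. The sum of the right sides over $i\ge12$ is less than $0.07$. Hence $\mu_{12}\ge0.43$.

On the other hand, $X_0-X_k$ is a function of the poles. Since $\gamma_0=0$,
$$\gamma_k=E_0[(X_0-X_k)e_k]=E_0[(X_0-X_k)S_{\eta_k}]\le\sqrt{I_n}\,\|X_k-X_0\|_2.$$
The indices in $\mu_{12}$ satisfy $|k|\le265720<e^{12.5}$, and exactly half of the nonzero ones are odd. By (9), $\mu_{12}\le22.1\sqrt{I_n}$. Therefore $I_n\ge(0.43/22.1)^2>1/3000$. □

**Remark 3.** Lemmas 2 and 3 also give a result for a single record. The test $Y(\xi)>C/\beta$ has level at most $\beta$, and its power tends to one as $\theta\to\infty$, uniformly in $n$.

## 3 Tests for unknown frequency and relative efficiency

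From now on $|\xi|=1$, and $d\xi$ denotes the uniform probability on the unit circle. The test $\mathcal P$ does not require knowledge of $\xi$. We first give its counterpart for every $n$.

We have $S_\xi=s(\xi)^HE_0[aa^H-\mathrm{Id}\mid\text{poles}]\,s(\xi)$. This is a real trigonometric polynomial in $\arg\xi$, and
$$\int S_\xi\,d\xi=n^{-1}E_0[\|a\|^2-n\mid\text{poles}]=0 .$$
For fixed $n$, under $H_0$, the function $Z_m$ therefore converges in law to a centered stationary Gaussian trigonometric polynomial $Z$, with variance $I_n>0$ and $\int Z\,d\xi=0$.

For $h>0$, the variable $\int e^{hZ}d\xi$ is a nonconstant analytic function of a Gaussian vector, so it has no atoms. Let $k_\beta$ be its upper $\beta$-quantile.

**Theorem 4.** *Fix $n$ and $h>0$. The test rejecting when $\int e^{hZ_m(\xi)}d\xi>k_\beta$ has asymptotic level $\beta$. Among pole tests of asymptotic level $\beta$, it is asymptotically maximin against $\{\theta=h/(\kappa_1\sqrt m),\ |\xi|=1\}$. Its limiting power at $\theta=h'/(\kappa_1\sqrt m)$ is nondecreasing in $h'\ge0$.*

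*Proof.* The level follows from $Z_m\Rightarrow Z$.

Let $\ell_m(\xi)$ be the likelihood ratio of the poles. By Theorem 1, $\ell_m(\xi)-e^{hZ_m(\xi)-h^2I_n/2}\to0$ in probability under $H_0$. The first term is uniformly integrable, because it is nonnegative and both it and its limit in law have mean one. The second is bounded in $L^2$ for large $m$, since Jensen's inequality gives
$$E_0e^{2hZ_m(\xi)}\le\big(E_0e^{2h(|t|^2-1)/\sqrt m}\big)^m=O(1).$$
So the difference tends to zero in $L^1$, uniformly in $\xi$ by rotation invariance.

Integrating over $\xi$ and applying the Neyman–Pearson lemma shows that our test asymptotically maximizes the power averaged over $\xi$. Its own power is constant in $\xi$, so it is asymptotically maximin.

The acceptance region $\mathcal K$ is a convex set of trigonometric polynomials. By Le Cam's third lemma, the limiting acceptance probability at $(h',\eta)$ is
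$$\chi(h')=\Pr\big(Z+h'\operatorname{Cov}(Z,Z(\eta))\in\mathcal K\big)=E\big[e^{h'Z(\eta)-h'^2I_n/2};Z\in\mathcal K\big].$$
Gaussian measures are log-concave, so $\chi$ is log-concave. Its derivative at zero, $E[Z(\eta);Z\in\mathcal K]$, does not depend on $\eta$ and has average zero over $\eta$. Hence $\chi'(0)=0$, and $\chi$ is nonincreasing on $[0,\infty)$. □

For $n=2$ and poles $z_1,\dots,z_m$, Remark 2 shows that this test rejects for large $|\sum_iz_i/(1+|z_i|^2)|$, whatever $h$ is. This is the score test of which $\mathcal P$ is the rank version.

The next test needs no permanents, and its guarantees hold for finite $m$ and $n$. For a constant $M$, put
$$f_\xi=\min(\log Y(\xi),M),\qquad F_m(\xi)=m^{-1/2}\sum_{i=1}^m\big(f_\xi(a^{(i)})-E_0f_\xi\big),$$
with $f_\xi=M$ if $Q(\xi)=0$. The centering constant depends only on $n$ and $M$.

**Theorem 5.** *There are absolute constants $M,C_1,C_2$ such that the following hold for all $m\ge1$ and all even $n$.*

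(i) *The pole test rejecting when $\sup_{|\xi|=1}F_m(\xi)>C_1\beta^{-1}\sqrt{\log n}$ has level at most $\beta$. Its power is at least $1-\beta$, for every frequency and all phases, as soon as*
$$\sqrt m\;E\min(\theta/A,1)\ge C_2\beta^{-1}\sqrt{\log n}.$$

(ii) *If any test on the original records has level at most $\beta$ and power at least $1-\beta$ for every frequency and all phases, then*
$$\kappa_2m\theta^2\ge(1-2\beta)^2\log(n+1).$$

*Thus for $\theta\le1$ the number of records needed is of order $\theta^{-2}\log n$, whether the poles or the original data are used. The implied constants depend only on $\beta$ and on the law of $A$.*

*Proof.* (i) We first choose $M$ so that, for an absolute $\delta'>0$,
$$E_\tau f_\xi-E_0f_\xi\ge\delta'\min(\tau,1)\qquad(\tau\ge0).\tag{10}$$
By Lemma 2 there is an absolute constant $M_0\ge2E_0\log Y+2$. By Lemma 3 and Markov's inequality for $N$, there is an absolute $\tau_1$ such that
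$$\Pr\nolimits_\tau(\log Y<M_0)\le\Pr\nolimits_\tau(|t|^2<e^{M_0}N)\le\tfrac12\qquad(\tau\ge\tau_1).$$
For these $\tau$ and any $M\ge M_0$, we get $E_\tau f_\xi\ge M_0/2\ge E_0f_\xi+1$.

For $\tau\le\tau_1$, put $u=\log Y-f_\xi$. Lemma 2 gives $\|u\|_2\le Ce^{-M/2}$. By (2),
$$|E_\tau u-E_0u|\le\|u\|_2\|\Lambda_\tau-1\|_2\le Ce^{-M/2}e^{\tau_1^2/2}\tau.$$
Lemma 4 gives $E_\tau\log Y-E_0\log Y\ge\delta e^{-\tau_1}\tau$. A sufficiently large absolute $M$ proves (10).

Next we bound the supremum under $H_0$. Scale $Q$ so that its coefficient vector has unit length. Then $1/Y=|Q(\xi)|^2/W(\xi)$, where
$$W(\xi)=|Q(\xi)|^2+\sum_j|j|^{-3}|Q(\omega_j)|^2\ge n^{-2}$$
by Parseval's identity. On the circle $|Q|^2\le n$, and by Bernstein's inequality its derivative in $\arg\xi$ is at most $n^2$ in modulus. Hence $1/Y$ is $Cn^4$-Lipschitz in $\arg\xi$. The same is true of $f_\xi=-\log\max(1/Y,e^{-M})$.

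By Hoeffding's inequality, $F_m$ has sub-Gaussian increments for the metric $\min(Cn^4|\xi-\xi'|,M)$. Dudley's entropy bound gives
$$E_0\sup_\xi|F_m(\xi)|\le M+C\int_0^M\sqrt{\log(Cn^4/\varepsilon)}\,d\varepsilon\le C_1\sqrt{\log n}.$$
Markov's inequality gives the level.

At the true frequency, $F_m(\xi)$ has variance at most $M^2$. By (10), its mean is at least $\delta'\sqrt m\,E\min(\theta/A,1)$. Chebyshev's inequality gives the power.

(ii) Give the records independent uniform phases, take $\xi$ uniform among the $n$-th roots of unity, and reveal $A_1,\dots,A_m$. Put $X=\theta^2\sum_iA_i^{-2}$.

The $n$ signal directions are orthogonal. Given the $A_i$, the $n$ likelihood ratios are therefore independent under $H_0$. By (2), each has variance at most $e^X-1$. The conditional total variation distance between $H_0$ and the mixture is then at most
$$\min\Big(1,\sqrt{(e^X-1)/n}\Big)\le\sqrt{X/\log(n+1)},$$
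where we used the convexity of $e^x-1$ on $[0,\log(n+1)]$. Taking expectations gives $1-2\beta\le\sqrt{\kappa_2m\theta^2/\log(n+1)}$.

The final assertion follows from $E\min(\theta/A,1)\ge\theta E\min(1/A,1)$ for $\theta\le1$. □

With one frequency in place of $n$, the proof of (ii) gives $\kappa_2m\theta^2\ge(1-2\beta)^2\log2$. So the test of Theorem 3 also has the optimal order among all tests on the original records.

We finally compare with [4]. To give $\mathcal P$ the same observations, we apply it to all $mp$ two-point poles $a^{(i)}_{2k+1}/a^{(i)}_{2k}$, $0\le k<p$.

Fix $n$. For a sequence of tests of asymptotic level $\beta$, let $h^*$ be the infimum of the $h$ for which the lower limit of the power at $\theta=h/(\kappa_1\sqrt m)$ is at least $1-\beta$. When the frequency is unknown, this is required for every $\xi$. Since $m=h^2/(\kappa_1\theta)^2$, the Pitman efficiency of a first test relative to a second is $(h_2^*/h_1^*)^2$.

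**Theorem 6.** *Relative to $\mathcal P$, and to any other test based on these two-point poles, the following hold for every admissible noise law.*

(i) *For known frequency, the test of Theorem 3 has*
$$\mathrm{ARE}\ge\tfrac32nI_n\ge n/2000.$$

(ii) *For unknown frequency, the test of Theorem 5 has*
$$\mathrm{ARE}\ge\delta_\beta\,n/\log n,$$
*where $\delta_\beta>0$ depends only on $\beta$. So does the test of Theorem 4 with $h=2C_2\beta^{-1}\sqrt{\log n}$.*

*Proof.* The $p$ two-point poles of a record form an invariant statistic $T$. Split $a$ and $s$ into blocks of length two. Under $\Pr_0$, given $T$, the blocks of $a$ have independent uniform phases and mean squared norm 2. Each block of $s$ has squared norm $1/p$. Hence
$$E_0[|t|^2\mid T]=\frac2p\sum_{k=0}^{p-1}x_k,$$
where $x_k$ is the squared modulus of the normalized inner product of the $k$-th blocks of $a$ and $s$. The $x_k$ are independent and uniform on $[0,1]$. Therefore $I=1/(3p)=2/(3n)$.

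By Theorem 1, every test based on $T$ has $h^*\ge2z_\beta\sqrt{3n/2}$, even if $\xi$ is known. The test of Theorem 3 has $h^*=2z_\beta/\sqrt{I_n}$, which proves (i).

At $\theta=h/(\kappa_1\sqrt m)$ we have $\sqrt m\,E\min(\theta/A,1)\to h$. So the test of Theorem 5 has $h^*\le C_2\beta^{-1}\sqrt{\log n}$. This proves the first part of (ii). The second part follows from the maximin property in Theorem 4. □

**Remark 4.** The constant $1/3000$ has not been optimized, and the numerical bound in Theorem 6(i) guarantees a gain only for $n>2000$. The optimality among pole tests in Theorems 3 and 4 holds for every even $n$. The comparison with tests on the original data assumes unknown phases in the different records. If the records are known to share a phase, a test on the original data can combine them coherently, which no pole test can do.
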